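# Pessimism Traps and Public Subsidy Lotteries on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Diana, Ravichandran and Tolbert showed that random subsidies can lead a community out of a pessimism trap even when the government knows neither the correct action nor the history of choices. Their agents observe all earlier members of the community. We remove this assumption in the two-action model with Bayesian agents, conditionally i.i.d. signals, and an observation network known to the agents. We give a class of lotteries, chosen without knowledge of the network or the signals, with the following property. If signals are bounded and draws are public, an agent's error probability tends to zero with the number of agents she observes, uniformly over all networks. Nothing is assumed about whom her neighbors observe. For each atomless lottery in the class, this fails for some binary signal when draws are secret.

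We also give rates for networks that are both deep and wide. For fixed signal strength, a lottery tuned to $\delta$ achieves error $\delta$ after $O(\log\frac1\delta)$ generations. Each agent needs $O(\log\frac1\delta\log\log\frac1\delta)$ neighbors in the preceding generation if draws are public, and $O(\log^2\frac1\delta)$ if they are secret. For binary signals of accuracy at most $0.7$, the product of depth and degree is optimal among lotteries, up to a $\log\log\frac1\delta$ factor in the public case and a constant in the secret case.

## 1 Introduction

People deciding whether to attempt something ambitious look at what others like them have chosen. Morton [15] describes how discouraging evidence can make modest choices rational, so that the evidence reproduces itself. Blum, Diana, Ravichandran and Tolbert [6] model such a *pessimism trap* as an incorrect information cascade [3, 5]. They find that a government needs very little knowledge to end one. A randomly drawn subsidy sometimes offsets the public belief exactly, its recipient then acts on her private signal, and these signals accumulate.

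That argument needs everyone to see the whole history of the community. Only then is there a public belief, and only then can observers tell which subsidies offset it. A student sees which of her acquaintances went to college, but she does not see the examples they followed. A hundred matching choices may reflect a hundred signals or one early mistake. The government, for its part, has no map of who watches whom. We therefore ask:

> Can a government that is also blind to the observation network break pessimism traps, and for which agents?

### 1.1 Our Contributions

Throughout, there are two actions, signals are conditionally i.i.d., and Bayesian agents know the network. The government draws subsidies independently from one distribution, which we call a lottery.

Our main result is that, for bounded signals and a suitable public lottery, **an agent's own number of neighbors decides whether she learns**. For every $\delta$ there is a $d$ such that, in every network, anyone who observes $d$ agents has error at most $\delta$. Those agents may be isolated, may copy each other, or may all follow a source she cannot see. Conversely, an agent with boundedly many neighbors has error bounded away from zero. The lottery can leave almost everyone unsubsidized, and it need never pay more than the reward for a correct choice.

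The proof uses subsidies large enough to dictate an action, which have no effect on beliefs in [6]. Such a subsidy publicly removes its recipient as a source of information. Random removals leave many agents with exactly the same sources, and an observer can then separate those agents' signals from their shared belief.

We next show that the draws cannot in general be hidden, and that accuracy improves rapidly when an agent's neighbors are themselves well connected. In summary:

1. With bounded signals and a public *broad* lottery (Definition 3), error vanishes if and only if the agent's degree grows, uniformly over networks (Theorem 1). The gain survives the end of the program (Corollary 1).
2. With secret draws, this fails for every broad lottery without atoms in $(-1,1)$, for some binary signal (Theorem 2).
3. For any fixed informative signal, a lottery tuned to $\delta$ reaches error $\delta$ with logarithmic depth and polylogarithmic degree (Theorem 3).
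4. For binary signals of accuracy at most $0.7$, the product of degree and depth in Theorem 3 is optimal among secret lotteries and nearly optimal among public ones (Theorem 4).

Section 2 gives the model, Section 3 treats arbitrary networks, and Section 4 gives the rates. Complete proofs are in the appendices.

### 1.2 Related Work

The blind lottery is due to [6], where each community is a complete network. Brandl, Huang and Jain [7] study transfers chosen by a planner who observes the history. Another remedy for herding is to have some agents act on their signals alone [16, 18]. A blind subsidy cannot do this directly, because it cannot make an agent disregard what she has seen.

Without subsidies, bounded signals prevent learning on the complete network [19]. Acemoglu, Dahleh, Lobel and Ozdaglar [1] characterize the networks that learn from unbounded signals, and Kartik et al. [12] extend the analysis to many states. Sugano [20] and Chen [8] construct special deterministic networks that learn from bounded signals. Arieli, Sandomirskiy and Smorodinsky [2] give a local sufficient condition under random arrival orders, which restricts how an agent's neighbors are connected. Dasaratha and He [9] show how unobserved common sources slow learning. Theorem 1 must overcome that obstacle in every network.

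A secret subsidy acts like a private taste. Goeree, Palfrey and Rogers [11] show that diverse tastes restore learning on the complete network. Lobel and Sadler [13] show that they can help in dense networks and hurt in sparse ones. These positive results concern the network as a whole. Theorem 2 shows that, in this regime, a condition on one agent's degree is not enough in general.

We borrow the improvement principle of [1, 4]: an agent can imitate a neighbor and then gain from her own signal. Zhao [21] restores this principle under garbled observations by taking weighted averages, and Lemma 4 is in the same spirit. The decomposition in Lemma 1(d) is an instance of Schervish's representation of scoring rules [17].

## 2 Preliminaries and Basic Model

### 2.1 Network Model

We write the two actions as $A=+1$ and $B=-1$. The correct action $\theta$ is uniform on $\{\pm1\}$. Agents $1,2,\dots$ act in order, and agent $n$ earns reward $1$ if her action $a_n$ equals $\theta$. She sees the action of each agent in her *neighborhood* $N(n)\subseteq\{1,\dots,n-1\}$. The neighborhoods are fixed and commonly known to the agents. Her *degree* is $|N(n)|$.

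Given $\theta$, private signals are i.i.d. with law $F_\theta$, where $F_+$ and $F_-$ are distinct and mutually absolutely continuous. Let $\xi_n$ be the log-likelihood ratio of agent $n$'s signal. Signals are *bounded* if $\xi_n$ is bounded. They are *binary with accuracy $p>1/2$* if they equal $\theta$ with probability $p$ and $-\theta$ otherwise. In that case $\xi_n=\pm\sigma$, where $\sigma=\log\frac p{1-p}$. We measure signal strength by

$$\beta=\int\sqrt{dF_+\,dF_-}<1,\qquad \kappa=\min\{1,\log(1/\beta)\}.$$

**Definition 1 (Lottery).** Subsidies $r_1,r_2,\dots$ are drawn i.i.d. from a known distribution $\mathcal D$, independently of the state and the signals. If $r_n>0$, agent $n$ is paid $r_n$ for choosing $A$. If $r_n<0$, she is paid $|r_n|$ for choosing $B$. Draws are *public* if she sees $r_1,\dots,r_n$, as in [6], and *secret* if she sees only $r_n$.

Let $\ell_n$ be agent $n$'s log-odds for $\theta=+1$ before she sees her signal, and let $\lambda_n=\ell_n+\xi_n$. Neither depends on $r_n$. Her expected gain from choosing $A$ over $B$ is $\tanh(\lambda_n/2)+r_n$. Hence

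$$a_n=\operatorname{sign}(\lambda_n-c_n),\qquad c_n=-2\operatorname{artanh}(r_n).$$

We call $c_n$ her *cutoff*. We set $c_n=-\infty$ if $r_n\ge1$ and $c_n=+\infty$ if $r_n\le-1$, and in these cases call her *forced*. Ties may be broken by any function of her information.

**Definition 2 (Error).** The error $\mathrm{err}(n)$ is the probability that agent $n$ would choose the wrong action if her own subsidy were withheld.

An agent is in a pessimism trap if, unsubsidized, she would choose wrongly whatever her signal. This event has probability at most $\mathrm{err}(n)$.

**Formulation through a potential.** The random walk of [6] has no counterpart on a network, so we track the Bhattacharyya coefficient instead. Suppose information $\mathcal I$ gives posterior $q$ and finite log-odds $\lambda$. Put

$$e(\mathcal I)=\mathbb E\min(q,1-q),\qquad Z(\mathcal I)=\mathbb E\,e^{-\theta\lambda/2}.$$

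For $x\in\mathbb R$ and a guess $g\in\{\pm1\}$, define the loss $w_x(g)=\mathbf 1[g\ne\theta]\,e^{-\theta x/2}$.

**Lemma 1.**

- **(a)** $Z(\mathcal I)\le\mathbb E\,e^{-\theta z/2}$ for every real $\mathcal I$-measurable $z$. In particular $Z\le1$, and more information cannot increase $Z$.
- **(b)** $2e(\mathcal I)\le Z(\mathcal I)\le2\sqrt{e(\mathcal I)}$.
- **(c)** Adding a fresh private signal multiplies $Z$ by $\beta$.
- **(d)** For real $z$, we have $\int w_x(\operatorname{sign}(z-x))\,dx=2e^{-\theta z/2}$. Moreover $2Z(\mathcal I)=\int\min_g\mathbb E\,w_x(g)\,dx$, where $g$ ranges over $\mathcal I$-measurable guesses.

We write $Z_n=\mathbb E\,e^{-\theta\lambda_n/2}$, so that $\mathrm{err}(n)\le Z_n/2$. For a finite set $S$ of agents, $Z(S)$ refers to the information consisting of all draws and the actions of $S$. Later draws are uninformative, so with public draws

$$Z_n=\beta\,Z(N(n)).\tag{1}$$

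### 2.2 On Our Modeling Choices

**Justification:** We keep the payoffs and the instrument of [6], and replace full observation by a fixed network as in [1]. Our lotteries ignore group membership. Our guarantees therefore apply to each of several separate communities with different correct actions.

**Strengths:** The guarantees hold in the worst case over networks. They cover communities that are dominated by a few early examples whom later members never see.

**What this model misses:** Agents know the network and update exactly. As in [6], investment and risk are absent. Our bounds hold for each agent separately and do not say that all agents are correct at once.

## 3 A Public Lottery for Every Network

**Definition 3 (Broad Lottery).** A lottery is *broad* if, for some $\varepsilon>0$, it gives probability at least $\varepsilon$ to each of $\{r\ge1\}$ and $\{r\le-1\}$, and probability at least $\varepsilon|I|$ to each interval $I\subseteq(-1,1)$.

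The uniform distribution on $[-2,2]$ is broad. So is the lottery that offers nothing with probability $1-4\varepsilon$, each of $\pm1$ with probability $\varepsilon$, and a uniform draw from $(-1,1)$ otherwise.

**Theorem 1.** *Fix a bounded signal structure and a broad lottery with public draws. For every $\delta>0$ there is $d(\delta)$ such that, in every network,*

$$|N(n)|\ge d(\delta)\quad\Longrightarrow\quad\mathrm{err}(n)\le\delta.$$

*Conversely, $\mathrm{err}(n)\ge e_0\,\varepsilon^{|N(n)|}$, where $e_0>0$ is the error from one signal. Thus, along any sequence of networks and agents, the error tends to zero if and only if the degree tends to infinity.*

**Proof Sketch** We show that $Z(S)$ is small for every large set $S$, in three steps.

**(1)** The actions of a large set carry almost as much information as the belief of its least informed member. For each threshold $x$, an observer copies the *latest* member whose cutoff was close to $x$. This choice is independent of what that member believed.

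**Lemma 2.** *Let draws be public and $L\ge1$. Suppose the law of the cutoff dominates $f>0$ times Lebesgue measure on $[-2L,2L]$. If $|S|\ge(\log_2L+8/\sqrt\kappa)/f$, then*

$$Z(S)\le e^{\kappa/2}\max_{i\in S}Z_i+2e^{-L/2}.$$

**(2)** Many agents of small degree reveal the state outright. Among their neighborhoods there is a large sunflower. A member whose neighbors outside the core are all forced learns only from the core. Such members hold one common belief, and their actions trace out a translate of the signal distribution, which identifies $\theta$.

**Lemma 3.** *Under the assumptions of Theorem 1, for all $D$ and $\eta>0$ there is $m(D,\eta)$ with the following property. In every network, any set $S$ of at least $m(D,\eta)$ agents of degree at most $D$ has $Z(S)\le\eta$.*

**(3)** A large set has many members of small degree or many of large degree. In the first case Lemma 3 applies. In the second, each such member has observed a large set and then added a signal. By Lemma 2, the limiting worst-case value of $Z(S)$ is at most $e^{-\kappa/2}$ times itself, so it is zero. $\square$

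The intervention is sustainable in the sense of [6].

**Corollary 1.** *Under the assumptions of Theorem 1, suppose the program is known to cover only agents $1,\dots,T$, and every later agent has degree at least $d(\delta)$. Then each later agent takes the wrong action with probability at most $\delta$.*

Since observers discount subsidized choices, it may seem better to conceal the subsidies. Concealment can destroy the guarantee.

**Theorem 2.** *Fix a broad lottery with no atoms in $(-1,1)$, and let draws be secret. There are a binary signal accuracy $p\in(1/2,1)$ and a constant $\eta>0$ such that, for every $d$, some network has an agent of degree $d$ with error at least $\eta$.*

**Proof Sketch** Let $d$ followers observe $k$ isolated agents, and let a final agent observe only the followers. For suitable $k$ and $p$, the followers behave identically in two cases: the isolated agents all wrongly chose $A$, or they all wrongly chose $B$. $\square$

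**Remark 1.** Randomness is also needed. Take binary signals and any deterministic schedule. Choose infinitely many agents whose cutoffs converge in $[-\infty,\infty]$, and let them form a complete network. If the limit is infinite, we may assume all $|c_n|>\sigma$, and then no action is informative. If the limit $c^*$ is finite, we may assume all $|c_n-c^*|\le1$. The common log-odds then move only when within $1+\sigma$ of $c^*$, and by at most $\sigma$, so they stay bounded. In both cases the degree grows and the error does not vanish.

## 4 Rates in Deep Networks

Our proof of Theorem 1 gives a very large $d(\delta)$. We now show that a modest degree suffices when an agent's neighbors also have many neighbors, for logarithmically many generations.

### 4.1 Formally Defining the Setting

**Definition 4 (Depth).** Every agent has $d$-depth at least $0$. An agent has $d$-depth at least $t+1$ if she observes at least $d$ agents of $d$-depth at least $t$.

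Neighborhoods may overlap in any way, and any further links are allowed. In the complete network, agent $dt+1$ has $d$-depth at least $t$.

**Definition 5.** The lottery $\mathcal D_L$ draws $c$ uniformly from $[-2L,2L]$ and offers $r=-\tanh(c/2)$.

This is a continuous version of the lottery in [6].

### 4.2 Main Result

**Theorem 3.** *Take any signal structure as in Section 2.1, bounded or not, and let $\delta\in(0,1)$. Use the lottery $\mathcal D_L$ with $L=2\log\frac4{\kappa\delta}$. Suppose that $t\ge\frac2\kappa\log\frac1\delta$ and*

$$d\ge4L\Big(\log_2L+\frac8{\sqrt\kappa}\Big)\ \text{ if draws are public},\qquad d\ge\frac{4L^2}\kappa\ \text{ if draws are secret}.$$

*Then, in every network, every agent of $d$-depth at least $t$ has error at most $\delta$.*

**Proof Sketch** Each generation loses a factor $e^{\kappa/2}$ in transmission and gains a factor $e^{-\kappa}$ from a fresh signal. For public draws the transmission bound is Lemma 2. For secret draws, $2La_i$ is an unbiased estimate of $\lambda_i$ truncated to $[-2L,2L]$. Averaging these estimates with weights proportional to their order of arrival controls the dependence between them.

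**Lemma 4.** *Under $\mathcal D_L$, for any agents $i_1<\dots<i_d$, the weighted count $z=\frac{4L}{d(d+1)}\sum_{k=1}^dk\,a_{i_k}$ satisfies*

$$\mathbb E\,e^{-\theta z/2}\le e^{2L^2/(d+1)}\Big(\max_kZ_{i_k}+e^{-L}\Big).$$

Iterating over $t$ generations gives the theorem. $\square$

These bounds nearly match what any lottery can do when agents see the entire history.

**Theorem 4.** *There are absolute constants $C,\delta_0>0$ with the following property. Take the complete network, binary signals of accuracy $p\le0.7$, and any lottery. If $\mathrm{err}(T+1)\le\delta\le\delta_0$, then*

$$T\ge\frac{\log^2(1/\delta)}{C\sigma^3}\ \text{ if draws are public},\qquad T\ge\frac{\log^3(1/\delta)}{C\sigma^4}\ \text{ if draws are secret}.$$

**Proof Sketch** Every lottery neglects some range of beliefs on each side of the prior. Beliefs move slowly in those ranges. A test function that is concave only there bounds from below the probability that beliefs remain moderate. $\square$

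**Remark 2.** Any pair $(d,t)$ for which some lottery gives the guarantee of Theorem 3 must satisfy Theorem 4 with $T=dt$. For these signals $\kappa=\Theta(\sigma^2)$. When $\delta\le\min(\kappa,\delta_0)$, Theorem 3 gives

$$dt=O\Big(\frac{\log^2(1/\delta)}{\sigma^3}\big(1+\sigma\log\log\tfrac1\delta\big)\Big)\ \text{(public)},\qquad dt=O\Big(\frac{\log^3(1/\delta)}{\sigma^4}\Big)\ \text{(secret)}.$$

The secret bound is therefore tight, and the public bound is tight up to the factor $1+\sigma\log\log\frac1\delta$. For comparison, the bound of [6] for one fully observed community with public draws is of order $\log^3(1/\delta)/\sigma^4$.

## 5 Discussion and Implications

In this model, with bounded signals, a government need not learn the network in order to help. A broad public lottery reduces the problem to giving each person enough examples to look at, however correlated those examples are. Publishing the subsidies is part of the intervention: Theorem 2 shows that secrecy can void this guarantee, and Remark 2 shows that it costs almost a factor $\log\frac1\delta$ even under full observation.

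Three questions remain open. First, the proof of Theorem 1 iterates the sunflower bound $O(\kappa^{-1}\log\frac1\delta)$ times, so our $d(\delta)$ is of tower type, and we do not know its true growth. Second, Theorem 4 bounds only the product of degree and depth. Third, we do not know whether the $\log\log$ term for public draws is necessary.

## Appendix A: Proof of Lemma 1

All log-odds in this paper are almost surely finite. Indeed, given the draws, each observation is a function of finitely many signals, whose laws in the two states are mutually absolutely continuous.

**(a)** We have $\mathbb E[e^{-\theta z/2}\mid\mathcal I]=qe^{-z/2}+(1-q)e^{z/2}\ge2\sqrt{q(1-q)}$, with equality at $z=\lambda$.

**(b)** By (a), $Z=2\,\mathbb E\sqrt{q(1-q)}$. Now use $\min(q,1-q)\le\sqrt{q(1-q)}\le\sqrt{\min(q,1-q)}$ and Jensen's inequality.

**(c)** The new log-odds are $\lambda+\xi$, and $\mathbb E[e^{-\theta\xi/2}\mid\theta,\mathcal I]=\beta$.

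**(d)** For $\theta=+1$ the first integral is $\int_z^\infty e^{-x/2}dx=2e^{-z/2}$. The case $\theta=-1$ is symmetric. Given $\mathcal I$, guessing $+1$ costs $(1-q)e^{x/2}$ and guessing $-1$ costs $qe^{-x/2}$. So $\operatorname{sign}(\lambda-x)$ is optimal for every $x$. The second identity follows from the first by Tonelli's theorem. $\square$

## Appendix B: Proofs for Arbitrary Networks

### B.1 Proof of Lemma 2

Generate each cutoff as a mixture. With probability $4Lf$ it is *marked* and uniform on $[-2L,2L]$, and otherwise it comes from the rest of its law. Given the cutoffs, the marks are independent of everything else. Revealing them therefore does not change $Z(S)$.

**The rule.** Put

$$K=\lceil\log_2(L/\sqrt\kappa)\rceil,\qquad h_k=L2^{k-K},\qquad n_k=\Big\lceil\frac{1+3/h_k}{2f}\Big\rceil\qquad(0\le k\le K).$$

Then $\sqrt\kappa/2<h_0\le\sqrt\kappa$ and $h_K=L$. Since $f\le1/4$, we have $n_k\le1/f+3/(2fh_k)$. Using $2+\log_2y\le2y$ for $y=\kappa^{-1/2}\ge1$, we get

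$$\sum_kn_k\le\frac{K+1+6/\sqrt\kappa}f\le\frac{\log_2L+8/\sqrt\kappa}f\le|S|.$$

List $S$ from latest to earliest. Give the first $n_0$ members the window $h(i)=h_0$, the next $n_1$ the window $h_1$, and so on. Ignore any remaining members.

For a threshold $x\in[-L,L]$, *select* the first listed $i$ that is marked and has $|c_i-x|\le h(i)$, and guess $a_i$. If nobody is selected, or if $|x|>L$, guess $-\operatorname{sign}(x)$.

Member $i$ qualifies with probability $2fh(i)$ for every $x\in[-L,L]$. So the probability $P_i$ that nobody listed before $i$ qualifies does not depend on $x$. Neither does the selection probability $s_i=2fh(i)P_i$. The probability $Q_k$ that nobody in blocks $0,\dots,k$ qualifies satisfies

$$Q_k\le\exp\Big(-\sum_{j\le k}2fh_jn_j\Big)\le e^{-h_k-3(k+1)}.$$

**The loss from copying.** Whether $i$ is selected depends only on the draws and marks of agents $i,i+1,\dots$. These are independent of $(\theta,\lambda_i)$. Hence

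$$\mathbb E\big[w_x(a_i);\,i\text{ selected}\big]=P_if\int_{-h(i)}^{h(i)}\mathbb E\,w_x\big(\operatorname{sign}(\lambda_i-u-x)\big)\,du.$$

Integrate over $x\in[-L,L]$ and enlarge the range to $\mathbb R$. By Lemma 1(d) and the symmetry of the range of $u$, the result is at most

$$2P_if\int_{-h(i)}^{h(i)}\mathbb E\,e^{-\theta(\lambda_i-u)/2}\,du=2Z_iP_if\int_{-h(i)}^{h(i)}\cosh\frac u2\,du\le2Z_is_i\cosh\frac{h(i)}2.$$

Now use $\cosh y-1\le y^2e^y/2$ for $y\ge0$, together with $h_0\le1$ and $h_{k+1}=2h_k$:

$$\sum_is_i\cosh\frac{h(i)}2\le1+\frac{h_0^2\sqrt e}8+\sum_{k<K}Q_k\frac{h_k^2e^{h_k}}2\le1+h_0^2\Big(\frac{\sqrt e}8+\frac1{2(e^3-4)}\Big)\le1+\frac\kappa4\le e^{\kappa/2}.$$

**The remaining loss.** The default guess has expected loss $e^{-|x|/2}/2$, and whether it is used is independent of $\theta$. Its integrated loss is at most $2e^{-L/2}+2Q_K\le4e^{-L/2}$.

Lemma 1(d) now gives $2Z(S)\le2e^{\kappa/2}\max_iZ_i+4e^{-L/2}$. $\square$

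### B.2 Proof of Lemma 3

We use two classical results.

- **Sunflower lemma [10].** Among more than $k!\,m^k$ distinct sets of size at most $k$, there are $m+1$ whose pairwise intersections all equal one set, called the core.
- **DKW inequality [14].** The empirical distribution function of $m$ i.i.d. samples is at sup-distance at least $u$ from the true one with probability at most $2e^{-2mu^2}$.

**Step 1: a common belief can be separated from the signals.** Let $G_0$ be the law of the cutoff restricted to $\mathbb R$, with its atoms removed. Since the lottery is broad, $G_0$ gives positive mass to every open interval. For $x\in[-\infty,\infty]$, define

$$\Psi_{\theta,x}(y)=\int_{-\infty}^y\mathbb P(x+\xi>c\mid\theta)\,dG_0(c).$$

The map $x\mapsto\Psi_{\theta,x}$ is continuous in the sup norm. Indeed, as $x'\to x$ the integrands converge for all but countably many $c$, and $G_0$ has no atoms.

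Choose $H$ with $e^{-H/2}\le\eta^2/12$. The families

$$\mathcal H_+=\{\Psi_{+,x}:-H\le x\le\infty\},\qquad\mathcal H_-=\{\Psi_{-,x'}:-\infty\le x'\le H\}$$

are compact. We claim that they are disjoint. If $\Psi_{+,x}=\Psi_{-,x'}$, then

$$\mathbb P(x+\xi>c\mid\theta=+1)=\mathbb P(x'+\xi>c\mid\theta=-1)$$

for a dense set of $c$, and hence for all $c$ by right continuity. Letting $c\to+\infty$ excludes $x=\infty$, and letting $c\to-\infty$ excludes $x'=-\infty$. So the two laws of $\xi$ are translates of each other. They have the same compact support, so $x=x'$ and the laws coincide. Their density ratio is $e^\xi$, so $\xi=0$ almost surely. This contradicts $F_+\ne F_-$.

The two families are therefore at some distance $\gamma>0$. Choose $m_0$ with $2e^{-m_0\gamma^2/2}\le\eta^2/12$. Then choose $m_1$ with $\mathbb P(\mathrm{Bin}(m_1,\varepsilon^D)<m_0)\le\eta^2/12$. Set

$$m(D,\eta)=(D+1)!\,m_1^{D+1}+1.$$

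None of these quantities depends on the network.

**Step 2: many members share a belief.** The sets $N(i)\cup\{i\}$, for $i\in S$, have size at most $D+1$. They are distinct because their largest elements are distinct. Take a sunflower of $m_1+1$ of them, with core $W$. Discard the earliest of the corresponding agents, and call the other $m_1$ agents *members*.

The core lies in the discarded agent's set. So every member $i$ comes after all of $W$, and $W\subseteq N(i)$. The sets $N(i)\setminus W$ are pairwise disjoint. They contain no member, since each member lies in her own petal.

Call member $i$ *clean* if everyone in $N(i)\setminus W$ is forced. These events are determined by the draws and are independent. Each has probability at least $\varepsilon^D$. So there are at least $m_0$ clean members, except with probability at most $\eta^2/12$.

Let $\ell_W$ be the log-odds given all draws and the actions of $W$. A forced action is a function of the draws, so $\ell_i=\ell_W$ whenever $i$ is clean. By Markov's inequality and $Z(W)\le1$,

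$$\mathbb P(\theta\ell_W<-H)\le e^{-H/2}\le\eta^2/12.$$

**Step 3: the test.** The variable $\ell_W$ depends only on signals and draws of agents who precede every member. The set of clean members depends only on draws of non-members. Condition on $\theta$, $\ell_W$ and this set. The members' pairs $(\xi_i,c_i)$ are then still i.i.d., with their original law given $\theta$.

For clean $i$, let $V_i=c_i$ if $a_i=+1$ and $c_i$ is finite and not an atom of the cutoff law. Otherwise let $V_i=+\infty$. Ties at non-atoms have probability zero. So the $V_i$ are conditionally i.i.d., with $\mathbb P(V_i\le y)=\Psi_{\theta,\ell_W}(y)$ for real $y$.

An observer of the draws and the actions of $S$ can identify the clean members and compute their $V_i$. She forms the empirical distribution function of the first $m_0$ of them, and guesses according to the nearer of $\mathcal H_+$ and $\mathcal H_-$. She is correct unless there are too few clean members, or $\theta\ell_W<-H$, or the empirical function is at distance at least $\gamma/2$ from $\Psi_{\theta,\ell_W}$.

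Each of these events has probability at most $\eta^2/12$. Her error is thus at most $\eta^2/4$, and Lemma 1(b) gives $Z(S)\le\eta$. $\square$

### B.3 Proofs of Theorem 1 and Corollary 1

Let $\zeta(d)\le1$ be the supremum of $Z(S)$ over all networks, tie-breaking rules and finite sets with $|S|\ge d$. It decreases to a limit $\zeta_\infty$.

Fix $D$, $\eta>0$ and $L\ge1$. Since $|dr/dc|=1/(2\cosh^2(c/2))$, a broad lottery satisfies the hypothesis of Lemma 2 with $f=\varepsilon/(2\cosh^2L)$. Let $d_L$ be the set size that lemma requires. If $|S|\ge m(D,\eta)+d_L$, one of the following holds.

- At least $m(D,\eta)$ members of $S$ have degree at most $D$. Then $Z(S)\le\eta$, by Lemmas 3 and 1(a).
- At least $d_L$ members have degree greater than $D$. By (1), each has $Z_i\le e^{-\kappa}\zeta(D)$. Then $Z(S)\le e^{-\kappa/2}\zeta(D)+2e^{-L/2}$, by Lemmas 2 and 1(a).

Therefore

$$\zeta_\infty\le\max\{\eta,\ e^{-\kappa/2}\zeta(D)+2e^{-L/2}\}.$$

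Letting $\eta\to0$ and $D,L\to\infty$ gives $\zeta_\infty\le e^{-\kappa/2}\zeta_\infty$, so $\zeta_\infty=0$. The upper bound follows, because $\mathrm{err}(n)\le Z_n/2\le\zeta(|N(n)|)$.

For the converse, all of $N(n)$ is forced with probability at least $\varepsilon^{|N(n)|}$, independently of $\theta$ and $\xi_n$. On this event agent $n$ has only her own signal to go on. This proves Theorem 1.

For Corollary 1, use induction on $n>T$. If $N(n)\subseteq\{1,\dots,T\}$, agent $n$ has the same posterior as under a permanent program, and Theorem 1 applies. Otherwise she observes an unsubsidized agent whose action is wrong with probability at most $\delta$. She can copy that action, so her optimal action is at least as accurate. $\square$

### B.4 Proof of Theorem 2

Let $G(x)=\mathbb P(c\le x)$. This function is continuous and strictly increasing on $\mathbb R$. Its limits $G_-$ at $-\infty$ and $G_+$ at $+\infty$ satisfy $\varepsilon\le G_-<G_+\le1-\varepsilon$. In state $\theta$, an agent with log-odds $\ell$ before her signal chooses $A$ with probability

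$$g_\theta(\ell)=p\,G(\ell+\theta\sigma)+(1-p)\,G(\ell-\theta\sigma).$$

Note that $g_+(0)>g_-(0)$.

Take $k$ roots who observe nobody, $d$ followers who observe exactly the roots, and a final agent who observes exactly the followers. If the roots all choose $A$, or all choose $B$, a follower's log-odds are respectively

$$\ell^A=k\log\frac{g_+(0)}{g_-(0)},\qquad\ell^B=k\log\frac{1-g_+(0)}{1-g_-(0)}.$$

The function $\Delta(p)=g_-(\ell^A)-g_+(\ell^B)$ is continuous in $p$. At $p=3/4$ it tends to $G_+-G_->0$ as $k\to\infty$. Fix $k$ with $\Delta(3/4)>0$. As $p\to1$, we have $\sigma\to\infty$, while $|\ell^A|,|\ell^B|\le k\log(1/\varepsilon)$. So $\Delta(p)\to G_--G_+<0$. Choose $p$ with $\Delta(p)=0$.

Consider the events $\{\theta=-1,\text{ all roots choose }A\}$ and $\{\theta=+1,\text{ all roots choose }B\}$. Each has probability at least $\varepsilon^k/2$. Conditional on either, the followers' actions have the same law $Q$.

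Hence each observation $(\mathbf a,s)$ of the final agent, consisting of the followers' actions and her signal, occurs jointly with each state with probability at least $\frac12\varepsilon^k(1-p)Q(\mathbf a)$. Summing over observations, her error is at least $\varepsilon^k(1-p)$ for every $d$. $\square$

## Appendix C: Proofs of the Rates

### C.1 Proof of Lemma 4

Let $\bar\lambda_k$ be $\lambda_{i_k}$ truncated to $[-2L,2L]$, and let $\bar Z=\max_kZ_{i_k}+e^{-L}$. Since $e^{-\theta\bar\lambda_k/2}\le\max(e^{-\theta\lambda_{i_k}/2},e^{-L})$, we have $\mathbb E\,e^{-\theta\bar\lambda_k/2}\le\bar Z$.

Put $\alpha_k=2/(k+1)$, $z_0=0$ and $z_k=(1-\alpha_k)z_{k-1}+2L\alpha_ka_{i_k}$. Then $z_d=z$.

Condition on $\theta$, on all signals and draws of agents before $i_k$, and on the signal of $i_k$. This fixes $z_{k-1}$ and $\bar\lambda_k$. The cutoff $c_{i_k}$ is still uniform, so $2La_{i_k}$ has conditional mean $\bar\lambda_k$. The variable $-\theta L\alpha_ka_{i_k}$ lies in an interval of length $2L\alpha_k$. Hoeffding's lemma and then Hölder's inequality give

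$$\mathbb E\,e^{-\theta z_k/2}\le e^{\alpha_k^2L^2/2}\,\mathbb E\Big[\big(e^{-\theta z_{k-1}/2}\big)^{1-\alpha_k}\big(e^{-\theta\bar\lambda_k/2}\big)^{\alpha_k}\Big]\le e^{\alpha_k^2L^2/2}\big(\mathbb E\,e^{-\theta z_{k-1}/2}\big)^{1-\alpha_k}\bar Z^{\alpha_k}.$$

Let $x_k=\log(\mathbb E\,e^{-\theta z_k/2}/\bar Z)$. Taking logarithms and multiplying by $k(k+1)$, we obtain

$$k(k+1)x_k\le(k-1)k\,x_{k-1}+2L^2.$$

Summing over $k$ gives $x_d\le2L^2/(d+1)$. $\square$

### C.2 Proof of Theorem 3

Let $\rho=e^{-\kappa/2}$, and let $S$ be any $d$ neighbors of agent $n$. In both regimes,

$$Z_n\le\rho\Big(\max_{i\in S}Z_i+2e^{-L/2}\Big).$$

For public draws, this follows from Lemma 2 with $f=1/(4L)$, together with Lemma 1(a) and (c). For secret draws, agent $n$ can compute the count in Lemma 4, and $2L^2/(d+1)\le\kappa/2$. Lemma 1(a) and (c) again give the bound.

Every agent has $Z_i\le1$. By induction, an agent of $d$-depth at least $t$ has

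$$Z_n\le\rho^t+\frac{2\rho}{1-\rho}e^{-L/2}\le e^{-\kappa t/2}+\frac4\kappa e^{-L/2}\le2\delta.$$

Hence $\mathrm{err}(n)\le Z_n/2\le\delta$. $\square$

### C.3 Proof of Theorem 4

Put $j=1$ for public draws and $j=2$ for secret draws. Note that $\sigma\le1$ and $1-p\ge1/4$. Below, $C$ denotes absolute constants.

On the complete network, the posterior probability of $\theta=+1$ given the common history is a martingale. Fix a history, with posterior $\mu$ and log-odds $\ell$. Let $\mu'$ be the next posterior. Its log-odds are within $\sigma$ of $\ell$.

**Step 1: the variance of one step.** Let $K_\pm$ be the law of the next observation, given that the next signal is $\pm1$. In state $\theta$ this observation has law $P_\theta=pK_\theta+(1-p)K_{-\theta}$. Its unconditional law $P$ dominates $(1-p)(K_++K_-)$.

Bayes' rule gives $\mu'-\mu=\mu(1-\mu)(dP_+-dP_-)/dP$. Also $(2p-1)^2/(1-p)\le\sigma^2$. Therefore

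$$\mathbb E(\mu'-\mu)^2\le\mu^2(1-\mu)^2\sigma^2\tau,\qquad\tau=\int\frac{(dK_+-dK_-)^2}{dK_++dK_-}.$$

We claim that there is a measure $\nu$ on $\mathbb R$, of mass at most $2$ and independent of the history, such that

$$\tau\le2\,\nu([\ell-\sigma,\ell+\sigma])^j.\tag{2}$$

For public draws, let $\nu$ be the law of the cutoff restricted to $\mathbb R$. The laws $K_\pm$ agree on cutoffs outside $[\ell-\sigma,\ell+\sigma]$, and $\tau\le\int|dK_+-dK_-|$. This gives (2).

For secret draws, let $\nu$ be the Stieltjes measure of $x\mapsto\arcsin\sqrt{\mathbb P(c\le x)}$. Both $K_\pm(A)$ lie between $\mathbb P(c<\ell-\sigma)$ and $\mathbb P(c\le\ell+\sigma)$. So the unit vectors $(\sqrt{K_\pm(A)},\sqrt{K_\pm(B)})$ make an angle of at most $\nu([\ell-\sigma,\ell+\sigma])$. Since $\tau\le2\sum_a(\sqrt{K_+(a)}-\sqrt{K_-(a)})^2$ and a chord is no longer than its arc, (2) follows.

**Step 2: a neglected range.** Let $X=5\lfloor\log(1/\delta)/10\rfloor$. Split $[-X,0)$ into half-open intervals of length $5$. One of them, say $[x-2,x+3)$, has $\nu$-mass at most $10/X$. By Fubini's theorem,

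$$\int_x^{x+1}\nu([y-2\sigma,y+2\sigma])\,dy\le40\sigma/X.$$

So the set $Y$ of $y\in[x,x+1)$ with $\nu([y-2\sigma,y+2\sigma])\le80\sigma/X$ has length $|Y|\ge1/2$.

**Step 3: the test function.** Write $u(y)=e^y/(1+e^y)$ and $b=u(x-2)$. Define

$$\psi(\mu)=\frac1{|Y|}\int_Y\frac{(\mu-b)_+-(\mu-u(y))_+}{u(y)-b}\,dy.$$

Then $0\le\psi\le1$. It vanishes when $\ell\le-X$ and equals $1$ when $\ell\ge0$.

Let $J(v)=\mathbb E(\mu'-v)_+-(\mu-v)_+$. By the martingale property, $J\ge0$ and $\int_0^1J(v)\,dv=\frac12\mathbb E(\mu'-\mu)^2$. Since $J(b)\ge0$,

$$\psi(\mu)-\mathbb E\psi(\mu')\le2\int_Y\frac{J(u(y))}{u(y)-b}\,dy.\tag{3}$$

We have $J(u(y))=0$ unless $|\ell-y|\le\sigma$. So the right side of (3) vanishes unless $\ell$ is within $\sigma$ of a point of $Y$. In that case $\ell\in[x-1,x+2]$ and $\nu([\ell-\sigma,\ell+\sigma])\le80\sigma/X$.

On $[x-2,x+2]\subset(-\infty,0)$, both $u$ and $u'$ are within absolute constant factors of $e^x$. In the case just described, it follows that $\mu\le Ce^x$, that $u(y)-b\ge e^x/C$ on $Y$, and that $\psi(\mu)\ge1/C$. Substituting $v=u(y)$ and using Step 1, the right side of (3) is at most

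$$Ce^{-2x}\,\mathbb E(\mu'-\mu)^2\le C\sigma^{2+j}X^{-j}.$$

Thus, after every history,

$$\mathbb E\psi(\mu')\ge\psi(\mu)-\gamma\,\psi(\mu)\mathbf 1[\ell<0],\qquad\gamma=C\sigma^{2+j}X^{-j}.$$

**Step 4: conclusion.** The mirror-image construction on $(0,X]$ gives a function $\tilde\psi$ that equals $1$ for $\ell\le0$ and vanishes for $\ell\ge X$. It satisfies the same inequality with $\mathbf 1[\ell>0]$.

The function $\chi=\psi+\tilde\psi-1$ equals $\psi$ for $\ell\le0$ and $\tilde\psi$ for $\ell\ge0$. So $0\le\chi\le\mathbf 1[|\ell|\le X]$ and $\chi(1/2)=1$. Adding the two inequalities gives $\mathbb E\chi(\mu')\ge(1-\gamma)\chi(\mu)$.

For small enough $\delta_0$ we have $X\ge5$ and $\gamma\le1/2$. Then

$$\mathbb P(|\ell_{T+1}|\le X)\ge(1-\gamma)^T\ge e^{-2\gamma T}.$$

On this event $|\lambda_{T+1}|\le X+1$, so the conditional error is at least $e^{-X-2}$. Therefore $\delta\ge e^{-2\gamma T-X-2}$.

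Since $\log(1/\delta)\ge2X$, we get $2\gamma T\ge X-2\ge X/2$. That is, $T\ge X^{j+1}/(C\sigma^{2+j})$, which gives both bounds. $\square$
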